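\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Caught}{\operatorname{Caught}}

\title{Robust General Utility Reinforcement Learning\\ under Uncertain Dynamics Is EXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) with general utility minimizes a convex function of the occupancy measure. Efficient methods protect a policy against a misspecified utility when the dynamics are known, and against rectangular errors in the dynamics when the utility is linear and known. Deployment calls for both. We determine the complexity of the joint problem for history-dependent policies and adaptively perturbed dynamics. Approximating the optimal value is \textbf{EXP-complete}, even for a tabular model with polynomial horizon, costs in $[-1,1]$ and an absolute constant error. Choosing the first action of a near-optimal policy is equally hard. Deterministic polynomial-time algorithms are therefore impossible, with no complexity assumption. Unless $\EXP=\PSPACE$, near-optimal policies cannot even be represented in polynomial size. At inverse-polynomial accuracy, EXP-completeness also holds for every $\ell_p$ ball of rewards with $1<p<\infty$, and for maximum-entropy exploration. The main ingredient is a protocol showing that short refereed games capture $\EXP$ even when one player sees everything.
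\end{abstract}

\section{Introduction}

In standard reinforcement learning (RL), the quality of a policy is a linear function of its occupancy measure. Exploration, imitation and learning under constraints need nonlinear functions, and RL with general utility covers them by allowing any convex one~\cite{hazan,zhang,zahavy}. With known dynamics, the feasible occupancy measures form a polytope, so this extension is still a convex program.

A trained policy, however, meets dynamics and a utility that both differ from those used in training. Chen et al.~\cite{chen24} address the first discrepancy. Liu et al.~\cite{liu} address the second, through a minimax problem over a set of utilities. Each direction has a tractable core. A linear utility with rectangular transition uncertainty is handled by dynamic programming~\cite{iyengar,nilim}, and a convex set of rewards with fixed dynamics by convex programming~\cite{gadot}. Can one efficient algorithm protect against both? Finding a near-optimal \emph{stationary} policy is NP-hard~\cite{kitamura}. For policies with memory, exact thresholds in the related multi-objective stochastic games are PSPACE-hard~\cite{cfksw}. These bounds are conditional. They do not determine the cost of approximate planning, or say whether a good policy has a compact description.

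\subsection{Main Contribution}

We show that the joint problem is \textbf{complete for exponential time}, already at an absolute constant accuracy (Theorem~\ref{thm:main}). The hard instances are explicit tables with polynomial effective horizon, and each becomes solvable in polynomial time once either source of uncertainty is removed. Since $\mathsf P\ne\EXP$, the separation is unconditional. It also follows that no polynomial-size policy class, recurrent or otherwise, always contains a near-optimal policy, unless $\EXP=\PSPACE$ (Corollary~\ref{cor:succinct}).

Next, we transfer the result to the \emph{standard utilities} of the area (Theorem~\ref{thm:standard}). These include $\ell_p$ balls of rewards, a quadratic utility in the strongly concave regime of~\cite{liu}, and entropy. In the last case there is a single known utility, so convexity combined with uncertain dynamics is enough for hardness.

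The proofs rest on a result about \emph{refereed games} (Theorem~\ref{thm:game}). Feige and Kilian~\cite{fk} showed that polynomially many rounds suffice for $\EXP$ when the referee keeps secrets from both players. Robust RL offers much less. The adversary sees everything, and its only secret is the utility parameter. We show that one such secret suffices, and then reduce the referee's memory to the logarithmically many bits that a tabular state can hold.

Our results concern the dynamic model of uncertainty, in which perturbations may depend on the history. If the adversary must fix one stationary kernel, the problem of Theorem~\ref{thm:main} is PSPACE-complete instead (Proposition~\ref{prop:static}). Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminary}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\dist$ for relative Hamming distance. $\EXP$ is the class of languages decidable in time $2^{\mathrm{poly}(|x|)}$. A language $\cL$ is identified with its indicator $\cL(x)\in\{0,1\}$.

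\noindent\textbf{RL with General Utility.} A Markov decision process (MDP) has a finite state set, finite action sets $\mathcal A(s)$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ maps each history of states and actions to a distribution over the available actions. The occupancy measure is
\[
\lambda(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prb(s_t=s,\ a_t=a).
\]
As in~\cite{liu}, a utility $f_\xi(\lambda)$ with parameter $\xi\in\Xi$ is a cost, and the agent minimizes it.

\section{Robust General Utility RL under Uncertain Dynamics}

\subsection{Problem Formulation}

Each pair $(s,a)$ has an ambiguity set $\mathcal P(s,a)$, the convex hull of a list of rational next-state distributions. A strategy $\nu$ of the adversary, called \emph{nature}, maps each history ending in $(s,a)$ to an element of $\mathcal P(s,a)$. This is the dynamic $(s,a)$-rectangular model~\cite{iyengar}. With $\lambda_{\pi,\nu}$ the resulting occupancy measure, define
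\[
F(\lambda)=\max_{\xi\in\Xi}f_\xi(\lambda),\qquad
\Gamma(\pi)=\sup_\nu F(\lambda_{\pi,\nu}),\qquad
\Gamma^\star=\inf_\pi\Gamma(\pi).
\]
A policy is $\varepsilon$-optimal if $\Gamma(\pi)\le\Gamma^\star+\varepsilon$. The \emph{$\varepsilon$-gap problem} is to distinguish $\Gamma^\star\le\tau$ from $\Gamma^\star\ge\tau+\varepsilon$, for a given $\tau$. The MDP is listed explicitly, and both $\lceil1/(1-\gamma)\rceil$ and $\lceil1/\varepsilon\rceil$ are written \emph{in unary}. Hardness thus cannot come from a succinct state space, an exponentially long horizon or high precision.

\subsection{Examples of Robust Utility RL}

\textbf{Example 1: Reward-Robust RL.} Let $f_\xi(\lambda)=\langle c_\xi,\lambda\rangle$. Here $\Xi$ is a polytope given by inequalities, and $c_\xi$ is affine in $\xi$ with entries in $[-1,1]$. For a fixed kernel this is a linear program. For a fixed $\xi$ it is solved by robust value iteration.

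\noindent\textbf{Example 2: Norm Balls.} Fix a rational $p\in(1,\infty)$. If $f_\xi(\lambda)=\langle\xi,\lambda\rangle$ and $\Xi$ is the unit $\ell_p$ ball, then $F(\lambda)=\|\lambda\|_{p'}$ with $p'=p/(p-1)$.

\noindent\textbf{Example 3: Strongly Concave Utility.} If $f_\xi(\lambda)=\langle\xi,\lambda\rangle-\frac12\|\xi\|_2^2$ and $\Xi$ is the Euclidean unit ball, then $F(\lambda)=\frac12\|\lambda\|_2^2$. This utility meets the smoothness and strong concavity assumptions of~\cite{liu} with absolute constants.

\noindent\textbf{Example 4: Maximum-Entropy Exploration.} Here $\Xi$ is a singleton and $F(\lambda)=\sum_{s,a}\lambda(s,a)\log\lambda(s,a)$.

\subsection{Assumptions and an Upper Bound}

\begin{assumption}\label{ass:F}
$F$ is convex and continuous. It can be evaluated to $k$ bits at a rational point in time exponential in $k$ and the lengths of the point and the instance. Moreover, $|F(\lambda)-F(\lambda')|\le\varepsilon/10+G\|\lambda-\lambda'\|_1$ for a known $G$ of polynomial bit length.
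\end{assumption}

All four examples satisfy this. For entropy, $G$ is logarithmic in $1/\varepsilon$ and the number of state-action pairs. Concavity in $\xi$ is not required.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass:F}, an $\varepsilon$-optimal policy and an $\varepsilon/2$-approximation of $\Gamma^\star$ can be computed in exponential time.
\end{proposition}

\section{Complexity for Linear Utility}

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ such that, for Example~1:
\begin{enumerate}
\item the $\varepsilon_0$-gap problem is $\EXP$-complete;
\item for every $\cL\in\EXP$, an input $x$ can be mapped in polynomial time to an instance in which every $\varepsilon_0$-optimal policy takes $\cL(x)$ as its first action with probability at least $2/3$.
\end{enumerate}
Both statements hold when $\Xi$ is the product of a simplex and a cube, and each $\mathcal P(s,a)$ consists of all distributions on one or two given successors.
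\end{theorem}

\textbf{Remark:} These ambiguity sets are the KL balls of radius $\log2$ around a nominal kernel made of deterministic moves and fair coins. By the time hierarchy theorem, no deterministic polynomial-time algorithm solves either task. A randomized polynomial-time learner that plays an $\varepsilon_0$-optimal policy would give $\EXP=\mathsf{BPP}$, even if it is handed the whole model.

The proof has three steps. We build a short game in which nature holds the only secret, make its outcome checkable from a constant number of bits, and run that check inside an MDP.

\subsection{A Game with One Secret}\label{sec:game}

Fix $\cL\in\EXP$ and an input $x$. The computation table of a Turing machine gives $n=\mathrm{poly}(|x|)$, a fixed alphabet $\Sigma\supseteq\{0,1\}$, a rule $\varphi:\Sigma^3\to\Sigma$, and entries $T_t(y)$ for $0\le t\le2^n$ and $y\in\mathbb Z/2^n$, such that
\[
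T_{t+1}(y)=\varphi\bigl(T_t(y-1),T_t(y),T_t(y+1)\bigr),\qquad T_{2^n}(0)=\cL(x).
\]
Each $T_0(y)$ is computable in polynomial time. We may take $n$ larger than any constant depending on $\cL$. Put
\[
R=6n+4,\qquad \eta=R^2\,2^{-n}.
\]
Embed $\Sigma$ in a prime field $\F$ of polynomial size with $|\F|>4Rn^2$, and extend $\varphi$ by zero to $\F^3$. Identify $\mathbb Z/2^n$ with $\{0,1\}^n$, and let $\hat T_t:\F^n\to\F$ be the multilinear extension of row $t$.

A \emph{claim} is a triple $(t,w,b)$ with $w\in\F^n$ and $b\in\F$. It is true if $\hat T_t(w)=b$. Two claims \emph{conflict} if they differ in $b$ only. A \emph{query} is a triple $(t,w,d)$ with $d\in\F^n$. An \emph{answer} is a univariate polynomial $A$ whose degree is at most the number of nonzero coordinates of $d$. It makes the claims $(t,w+\zeta d,A(\zeta))$ for all $\zeta\in\F$. The true answer is $\zeta\mapsto\hat T_t(w+\zeta d)$, and $d=0$ gives a point query.

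Nature first chooses a secret key $\kappa=(\kappa_1,\dots,\kappa_R)$. The agent announces a bit $b_0$, which makes the claim $(2^n,0,b_0)$. Then $R$ rounds follow.
\begin{itemize}
\item Nature's message $m_k$ has $Rn$ queries and a string $c_k$. The string $c_k\oplus\kappa_k$ encodes \emph{sealed claims} $Z_k(\rho,i,j)$, for $\rho\in[R]$, $i\in[n]$ and $j\in\{0,1\}$.
\item The agent's reply $r_k$ has the answers and a vector $J_k\in\{0,1\}^n$. The sealed claims with $j=J_k(i)$ are \emph{chosen}, and the others are \emph{unchosen}.
\end{itemize}
Strings have fixed polynomial lengths, and ill-formed ones are read as defaults. A \emph{record} is a list of message-reply pairs. For a record $h$ of length $R$, let $\Caught(b_0,h,\kappa)=1$ if one of the following holds, and $0$ otherwise.
\begin{itemize}
\item[(C1)] Two of the agent's claims conflict.
\item[(C2)] Its claims at Boolean points disagree with $T_0$ or violate the rule $\varphi$.
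\item[(C3)] For some $k,\rho$ and all $i$, the agent makes the claim $Z_k(\rho,i,J_k(i))$ and also makes a claim that conflicts with $Z_k(\rho,i,1-J_k(i))$.
\end{itemize}
This predicate is computable in polynomial time. The referee cannot tell whether a sealed claim is true. Condition (C3) lets the agent vouch for the sealed claims itself: after confirming a random half, it may not deny the whole other half.

\begin{lemma}\label{lem:true}
Suppose the agent announces $\cL(x)$, answers truthfully, and draws each $J_k$ uniformly after seeing $m_k$. For every fixed key and every strategy of nature, it is caught with probability at most $\eta$.
\end{lemma}

For the next step, soundness must survive an agent that rewrites part of the past. Suppose that before round $k$ the agent shows an arbitrary record $h_k$ of length $k-1$, and that it shows $h_{R+1}$ at the end. For $k<k'$, call round $k$ \emph{kept} in $h_{k'}$ if $h_{k'}$ begins with $h_k$ followed by the actual pair $(m_k,r_k)$.

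\begin{lemma}\label{lem:false}
Nature has a randomized strategy, with a uniformly random key, such that the following holds against every agent. Conditional on $b_0\ne\cL(x)$, with probability at least $3/4$, either fewer than $R/2$ rounds are kept in $h_{R+1}$, or $\Caught(b_0,h_{R+1},\kappa)=1$.
\end{lemma}

\begin{theorem}\label{thm:game}
A language is in $\EXP$ if and only if it is decided, with error at most $1/4$, by a two-player game of polynomial length with a deterministic polynomial-time referee, in which all messages are public except the first message of one player.
\end{theorem}

Here one player argues for membership and the other against. The player who is right must have a strategy that wins with probability at least $3/4$ against every opponent.

\subsection{Local Checking}

In a \emph{checkable game}, bits $u_1,\dots,u_N$ are written publicly in order, each by a designated player. The game specifies a set $O$ of positions written by nature, and a list of satisfiable constraints that each read between $1$ and $q$ bits. Nature will use $O$ to reveal its key.

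\begin{lemma}\label{lem:check}
There are absolute constants $q\in\mathbb N$ and $\delta,\beta\in(0,1)$ such that $x$ can be mapped in polynomial time to a checkable game, with $u_1$ written by the agent, satisfying the following.
\begin{enumerate}
\item Some agent strategy has $u_1=\cL(x)$ and, for every strategy of nature and every fixed $z\in\{0,1\}^O$,
\[
\Prb(\text{some constraint is violated})\le\eta+\E\dist(u_O,z)/\delta .
\]
\item There is a distribution over deterministic strategies of nature, each writing a fixed string on $O$, against which every agent violates an expected fraction at least $(\beta/16)\,\Prb(u_1\ne\cL(x))$ of the constraints.
\end{enumerate}
\end{lemma}

\subsection{From the Game to an MDP}\label{sec:mdp}

A tabular state cannot store the transcript, and whatever it does store is visible to the agent. We therefore make the agent recall the bits of a constraint, and use the utility to test its recall. Besides the current position and its bits, the state holds two registers, a \emph{flag} and a \emph{sample}. Position $i$ is processed as follows.
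\begin{enumerate}
\item Its owner writes $u_i$, and the agent splits it into two shares with $u_i^1\oplus u_i^2=u_i$.
\item Nature may set the flag to $(i,u_i^1,u_i^2)$.
\item If $i\in O$, the agent may set the sample to $(i,u_i)$. It must do so at the first position of $O$.
\end{enumerate}
After position $N$, nature names a constraint $C$, bit by bit. The agent then states shares $\tilde u_i^1,\tilde u_i^2$ for each position read by $C$. The available actions are those for which the bits $\tilde u_i^1\oplus\tilde u_i^2$ satisfy $C$. Play ends in an absorbing state $\omega$ with one action, which records both registers, $C$ and the stated shares.

The agent moves by actions with deterministic outcomes, and nature by choosing between two successors. There are polynomially many states, and every play is absorbed at the same polynomial time $H$.

A \emph{test} is a triple $e=(i,j,v)\in[N]\times\{1,2\}\times\{0,1\}$. Let $g_e(\omega)=1$ if the flag holds position $i$ with $u_i^j\ne v$, or if $C$ reads $i$ and $\tilde u_i^j\ne v$. Otherwise let $g_e(\omega)=0$. Writing $(I,u_I)$ for the final sample, define
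\[
\bar g_e=\E g_e(\omega)-\tfrac12,\qquad D=\min_{z\in\{0,1\}^O}\Prb(u_I\ne z_I).
\]
A penalty on $D$ binds nature to a key, because $z$ cannot depend on the trajectory. Let $\err(\pi)=\Prb(u_1\ne\cL(x))$ and $\beta_0=\beta/(64q)$.

\begin{lemma}\label{lem:mdp}
\begin{enumerate}
\item Some policy $\pi^\circ$ has $\err(\pi^\circ)=0$ and $\bar g_e\le\eta+D/\delta$ for all $\nu$ and all $e$.
\item For every policy $\pi$, some $\nu$ gives $D=0$ and $\max_e\bar g_e\ge\beta_0\err(\pi)$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:main} follows by taking $F$ proportional to $\delta\max_e\bar g_e-D$. The construction has two further consequences. Say that a policy has \emph{size} $S$ if a Boolean circuit with $S$ gates produces its actions, up to absorption, from the history and a random seed.

\begin{corollary}\label{cor:succinct}
Unless $\EXP=\PSPACE$, the instances constructed for Theorem~\ref{thm:main} do not all have $\varepsilon_0$-optimal policies of polynomial size.
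\end{corollary}

\begin{proposition}\label{prop:static}
If nature must use one stationary kernel, the gap problem for Example~1 is $\PSPACE$-complete, already at constant accuracy.
\end{proposition}

\section{Complexity for Norm and Entropy Utility}

The utility set in Theorem~\ref{thm:main} is built for the reduction. At inverse-polynomial accuracy, that structure can be moved into the dynamics.

\begin{theorem}\label{thm:standard}
For each of Examples~2, 3 and~4, the $\varepsilon$-gap problem is $\EXP$-complete. Statement~2 of Theorem~\ref{thm:main} also holds for each of them, with an inverse-polynomial $\varepsilon$ in place of $\varepsilon_0$.
\end{theorem}

\textbf{Remark:} The reduction lets nature unbalance many pairs of absorbing states, while the game perturbs each balance slightly. A strictly convex utility makes nature follow the sign of each perturbation, so its first-order term is a sum of absolute values. Such sums express the quantities in Lemma~\ref{lem:mdp}. The proof applies unchanged to the entropy of the state occupancy measure.

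\section{Conclusion}

Two forms of robustness that are tractable separately are EXP-complete together. The hardness persists at constant accuracy for polytopes of rewards, and at inverse-polynomial accuracy for the standard norm and entropy utilities. Efficient methods with global guarantees must therefore restrict the instances or change the benchmark, for example by adapting across episodes as approachability methods do~\cite{blackwell,yu}. We leave open which restrictions on the ambiguity sets restore tractability.

\begin{thebibliography}{99}\small
\bibitem{ashok} P. Ashok, K. Chatterjee, J. K\v{r}et\'insk\'y, M. Weininger, T. Winkler. Approximating values of generalized-reachability stochastic games. LICS, 2020.
\bibitem{am} R. Aumann, M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{bf} D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.
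\bibitem{bghsv} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 2006.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{brenguier} R. Brenguier, V. Forejt. Decidability results for multi-objective stochastic games. arXiv:1605.03811, 2016.
\bibitem{cfksw} T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. MFCS, 2013.
\bibitem{chen24} Z. Chen, Y. Wen, Z. Hu, H. Huang. Robust reinforcement learning with general utility. NeurIPS, 2024.
\bibitem{complete} \emph{The complete computational complexity of discounted robust Markov decision processes}. arXiv:2612.22698, 2026.
\bibitem{cfls95} A. Condon, J. Feigenbaum, C. Lund, P. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. \emph{Chicago J. Theoret. Comput. Sci.}, 1995.
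\bibitem{cfls97} A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.}, 1997.
\bibitem{dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem{fk} U. Feige, J. Kilian. Making games short. STOC, 1997.
\bibitem{fiku} L. Fortnow, R. Impagliazzo, V. Kabanets, C. Umans. On the complexity of succinct zero-sum games. \emph{Comput. Complexity}, 2008.
\bibitem{gadot} U. Gadot et al. Solving non-rectangular reward-robust MDPs via frequency regularization. AAAI, 2024.
\bibitem{gw} G. Gutoski, X. Wu. Parallel approximation of min-max problems. \emph{Comput. Complexity}, 2013.
\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
\bibitem{iyengar} G. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 2005.
\bibitem{kitamura} T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesv\'ari. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
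\bibitem{kms} D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC, 1994.
\bibitem{liu} Z. Liu, F. Wu, B. Summa, Z. Zheng. Robust general utility for reinforcement learning. arXiv:2608.03562, 2026.
\bibitem{nilim} A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 2005.
\bibitem{reif} J. Reif. The complexity of two-player games of incomplete information. \emph{J. Comput. Syst. Sci.}, 1984.
\bibitem{spielman} D. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{wkr} W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 2013.
\bibitem{yu} T. Yu, Y. Tian, J. Zhang, S. Sra. Provably efficient algorithms for multi-objective competitive RL. ICML, 2021.
\bibitem{zahavy} T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
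\bibitem{zhang} J. Zhang, A. Koppel, A. S. Bedi, C. Szepesv\'ari, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Robust RL.}
The gradient methods of~\cite{chen24,liu} optimize stationary parameterized policies, and our results do not contradict their guarantees. The closest hardness result is that of Kitamura et al.~\cite{kitamura}, who combine rectangular transitions with a finite list of costs to prove NP-hardness over stationary policies. For one linear utility, non-rectangular transition uncertainty is NP-hard~\cite{wkr}, and its exact threshold problem over history-dependent policies is undecidable~\cite{complete}. Our transition sets are rectangular, and our bounds concern approximation.

\paragraph{Multi-Objective Stochastic Games.}
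With a list of linear utilities, our model is a stochastic game with a conjunction of objectives. Known results include PSPACE-hardness~\cite{cfksw}, decidability for two discounted objectives~\cite{brenguier}, and approximation algorithms~\cite{cfksw,ashok}. The link between vector payoffs and a hidden type goes back to~\cite{blackwell,am}. We use the fact that a simply described convex utility can have exponentially many types.

\paragraph{Refereed Games.}
Exponential-time hardness is classical for imperfect-information games with exponentially long plays~\cite{reif}, and for exact values of succinct matrix games (see~\cite{fiku}). For short games with a constant gap it is due to Feige and Kilian~\cite{fk}, from whom we take bisection over low-degree encodings of the computation. Hiding a point on a random line follows~\cite{bf}, and (C3) is a cut-and-choose test. Restating the record in every round and appending a locally checkable proof follows Condon et al.~\cite{cfls95}. To our knowledge, the one-sided protocol, its locally checkable form and its simulation by a tabular robust MDP are new.

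\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Put $\varepsilon'=\varepsilon/10$ and $F^*(w)=\max_\lambda\{\langle w,\lambda\rangle-F(\lambda)\}$, with $\lambda$ in the simplex. By the minimax theorem and Assumption~\ref{ass:F},
\[
\max_{\|w\|_\infty\le G}\{\langle w,\lambda\rangle-F^*(w)\}
=\min_{\lambda'}\{F(\lambda')+G\|\lambda-\lambda'\|_1\}\in[F(\lambda)-\varepsilon',F(\lambda)].
\]
The expression maximized on the left is $2$-Lipschitz in $w$ for the sup norm. Restricting $w$ to a grid $W$ of mesh $\varepsilon'/2$ therefore loses at most $\varepsilon'$. A search over an exponentially large grid of the simplex gives numbers $b(w)$ within $2\varepsilon'$ of $F^*(w)$. Truncate play at a polynomial time $H$ with $G\gamma^H\le\varepsilon'$. Then $\max_{w\in W}\{\langle w,\lambda\rangle-b(w)\}$, evaluated on the truncated occupancy measure, is within $5\varepsilon'$ of the true utility for all $\pi,\nu$.

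We minimize its worst case using the sequence form~\cite{kms}. For each history $h$ ending in a state $s$ at time $t<H$, introduce variables $x(h,a)\ge0$ and $v_w(h,a)$. Impose $\sum_a x(s_0,a)=1$ and, for $t<H-1$, $\sum_{a'}x(has',a')=x(h,a)$. For every $w\in W$ and every listed $P\in\mathcal P(s,a)$, impose
\[
v_w(h,a)\ge(1-\gamma)\gamma^t w(s,a)\,x(h,a)+\sum_{s',a'}P(s')\,v_w(has',a'),
\]
where $v_w=0$ at time $H$. Minimize $\max_w\{\sum_a v_w(s_0,a)-b(w)\}$.

The feasible $x$ are exactly the products of a policy's action probabilities along histories. For fixed $x$, backward induction shows that the least feasible $v_w$ gives nature's best response for the cost $w$. This linear program has exponential size. Its value is within $\varepsilon/2$ of $\Gamma^\star$, and its solution is $\varepsilon$-optimal.
\end{proof}

Running this algorithm with a smaller accuracy parameter places the gap problems of all four examples in $\EXP$.

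\subsection{Proof of Lemma~\ref{lem:true}}

\begin{proof}
All the agent's claims are true, so (C1) and (C2) fail. Fix $k$ and $\rho$. Condition (C3) requires that, for every $i$, the chosen claim is true and the unchosen claim is false. The sealed claims are determined by $m_k$ and $\kappa$, and at most one vector $J_k$ has this property. A union bound over $(k,\rho)$ gives $R^22^{-n}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:false}}

\begin{proof}
If $b_0=\cL(x)$, nature sends default messages. Assume otherwise. Nature knows every $\hat T_t$, since its computation is unrestricted.

\emph{The procedure.} We first describe a procedure of at most $3n+2=R/2$ rounds. It stops as soon as (C1) or (C2) holds. Unused queries and plaintexts are filled with defaults, as are all messages after it stops.

\begin{enumerate}
\item \emph{Bisection, $2n$ rounds.} Start with $t_-=0$ and $t_+=2^n$, and repeat the following $n$ times with $t=(t_-+t_+)/2$. In one round, seal true claims about row $t$ at $2Rn$ independent uniform points. In the next, query all $Rn$ chosen points. If some answer is false, set $t_+=t$. Otherwise set $t_-=t$.

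Throughout, the agent has made a false claim about row $t_+$. Also, either $t_-=0$, or some round $k_-$ sealed claims about row $t_-$ and the agent has made all the chosen ones. At the end, $t_+=t_-+1$.

\item \emph{Descent, $n+1$ rounds.} Let $(t_+,w,b)$ be a false claim of the agent. For $i=1,\dots,n$, query the line through $w$ in coordinate direction $i$. Unless (C1) holds, the answer is an affine function that is false at $w$. It is therefore false at one of the two points of the line with $i$-th coordinate $0$ or $1$. Move $w$ to that point.

Now $w$ is Boolean. Query the three cells of row $t_-$ on which it depends. Unless (C2) holds, one of these answers is false and $t_->0$. Rename that cell $w$.

\item \emph{Final step, one round.} Let $k$ be the index of the current round in the actual play. Let $w_i$ be the point of the unchosen claim $Z_{k_-}(k,i,1-J_{k_-}(i))$. For each $i\in[n]$, draw $\zeta_{k,i}$ uniformly from $\F\setminus\{0\}$ and query $(t_-,w,(w_i-w)/\zeta_{k,i})$.
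\end{enumerate}

Unless (C1) holds, each answer in the final step is false at $0$. Call an answer to a final step \emph{lucky} if it differs from the true answer as a polynomial but agrees with it at $\zeta_{k,i}$. If none is lucky, the agent makes a false claim at every $w_i$. Then (C3) holds for the sealing round $k_-$ with $\rho=k$.

\emph{Rewritten records.} In round $k$, nature continues the procedure from the rounds kept in $h_k$. This is well defined. If $k$ is kept in $h_{k'}$, then $h_k$ is a prefix of $h_{k'}$. Hence the rounds before $k$ that are kept in $h_{k'}$ are exactly those kept in $h_k$. By induction, the rounds kept in any of the records form an initial run of the procedure.

If at least $R/2$ rounds are kept in $h_{R+1}$, they contain a complete run. They appear at their actual indices, so their sealed claims are decoded correctly. Each of (C1)--(C3) asserts that certain claims exist, so other entries of $h_{R+1}$ cannot undo it. Thus $\Caught(b_0,h_{R+1},\kappa)=1$ unless some actual answer is lucky.

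\emph{Secrecy.} Since $\kappa$ is uniform, the strings $c_k$ are uniform and independent of the sealed points and the multipliers $\zeta_{k,i}$. Each sealing round has only one actual reply, so a rewritten record cannot make nature treat an unchosen point as chosen. An unchosen point with index $\rho$ can thus affect the play only through one query in round $\rho$. Until then it is uniform and independent of the play. For every $w$ and $\zeta\ne0$, the map $w_i\mapsto(w_i-w)/\zeta$ is a bijection of $\F^n$. The direction sent is therefore uniform, even conditional on the past play, the other directions in that round, and all the multipliers.

It follows that the whole play is independent of the multipliers. Distinct polynomials of degree at most $n$ agree at no more than $n$ points, and there are at most $Rn$ final-step queries. Some answer is lucky with probability at most $Rn^2/(|\F|-1)\le1/4$.
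\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

\begin{proof}
Nature sends $\kappa$ privately. The players play the game of Section~\ref{sec:game} with $b_0=1$, and the referee evaluates $\Caught$ on the actual record. If $x\in\cL$, apply Lemma~\ref{lem:true} conditional on $\kappa$, with $\eta\le1/4$. Otherwise apply Lemma~\ref{lem:false} with every round kept. Conversely, such a game has perfect recall and an exponentially large tree, so it is solved in exponential time by linear programming~\cite{kms}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:check}}

We use two standard results.

\emph{Codes}~\cite{spielman}. There is an absolute rational $\delta\in(0,1)$ such that, for every message length, some binary code $\Enc$ of linear length has relative distance greater than $4\delta$. Encoding takes polynomial time. So does the map $\Dec$, which returns the message whose codeword is within distance $\delta$, or $\bot$ if there is none.

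\emph{Proofs of proximity}~\cite{bghsv,dinur}. For this $\delta$ there are constants $q_0$ and $\beta\in(0,1)$ with the following property. A circuit $\Psi$ can be mapped in polynomial time to a nonempty list of constraints, each reading at most $q_0$ bits of its input and of an auxiliary string. If $\Psi$ accepts the input, some auxiliary string satisfies all the constraints. If the input has distance at least $\delta/5$ from every accepted input, every auxiliary string violates at least a fraction $\beta$.

\begin{proof}
\emph{The game.} Pad records, messages, replies and keys to a common length, so that all codewords have the same length. The agent first writes $u_1=b_0$. For $k=1,\dots,R$, the agent writes a block $X_k$, nature writes $Y_k$, and the agent writes $W_k$. The agent then writes $X_{R+1}$, and nature writes the block $u_O$. Finally the agent writes all auxiliary strings.

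Interpret $h_k=\Dec X_k$, $m_k=\Dec Y_k$ and $r_k=\Dec W_k$, with defaults in place of $\bot$. For $b\in\{0,1\}$ and $k\in[R]$, let $\Psi_{b,k}$ accept $(X_k,Y_k,W_k,X_{R+1},u_O)$ exactly when:
\begin{itemize}
\item $X_k$, $W_k$ and $X_{R+1}$ are codewords;
\item round $k$ is kept in $h_{R+1}$;
\item $\Dec u_O=\bot$ or $\Caught(b,h_{R+1},\Dec u_O)=0$.
\end{itemize}
Convert each $\Psi_{b,k}$ to a list of constraints with its own auxiliary string. Replace each constraint $C$ in this list by ``$u_1\ne b$ or $C$''. The result is satisfiable and reads at most $q=q_0+1$ bits. Repeat each of the $2R$ lists until their lengths are within a factor $2$ of one another, and concatenate them.

\emph{Statement 1.} The agent plays as in Lemma~\ref{lem:true}, encodes the actual records and replies, and supplies valid auxiliary strings whenever they exist. Fix $z$. At most one codeword is within $2\delta$ of $z$. Let $\kappa_z$ be its key, or any key if there is none.

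A constraint is violated only if $\Dec u_O$ is a key under which the agent is caught. If also $\dist(u_O,z)\le\delta$, that key is $\kappa_z$. Lemma~\ref{lem:true} and Markov's inequality bound the probability of a violation by
\[
\eta+\Prb(\dist(u_O,z)>\delta)\le\eta+\E\dist(u_O,z)/\delta .
\]

\emph{Statement 2.} Nature plays as in Lemma~\ref{lem:false}, encodes its messages, and writes $u_O=\Enc\kappa$. Fixing its coins gives a deterministic strategy with a fixed $u_O$. The key is revealed only after $X_{R+1}$, so Lemma~\ref{lem:false} applies.

Suppose the input of $\Psi_{b_0,k}$ is at distance less than $\delta/5$ from an accepted input. Then each of the five blocks is within $\delta$ of its accepted counterpart. In each pair one block is a codeword: the counterpart for the agent's blocks, and the actual block for nature's. Both blocks therefore decode to the same message. Hence round $k$ is kept and $\Caught(b_0,h_{R+1},\kappa)=0$.

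Conditional on $b_0\ne\cL(x)$, with probability at least $3/4$ this happens for fewer than $R/2$ values of $k$. Then at least a quarter of the $2R$ lists have a fraction $\beta$ violated, which is a fraction at least $\beta/8$ of the whole list. Finally, $\frac34\cdot\frac\beta8\ge\frac\beta{16}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mdp}}

\begin{proof}
\emph{Statement 1.} The policy $\pi^\circ$ writes its bits as in Lemma~\ref{lem:check}(1). It draws each $u_i^1$ uniformly after $u_i$ is written. At the $l$-th position of $O$, it overwrites the sample with probability $1/l$. It states the true shares whenever they satisfy $C$.

Treat the sharing and sampling coins as nature's own randomness. Any $\nu$ then induces a strategy in the checkable game, so Lemma~\ref{lem:check}(1) applies. The event $I=i$ has probability $1/|O|$ and depends only on coins tossed after $u_i$ is written. Hence $\Prb(u_I\ne z_I)=\E\dist(u_O,z)$ for every $z$.

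If $g_e=1$ for $e=(i,j,v)$, then $u_i^j\ne v$ or some constraint is violated. Each single share is uniform, so
\[
\E g_e\le\tfrac12+\eta+\Prb(u_I\ne z_I)/\delta .
\]
Minimizing over $z$ proves the statement.

\emph{Statement 2.} Draw a strategy $\sigma$ from Lemma~\ref{lem:check}(2). Independently, draw a uniform constraint $C$, a uniform position $i$ read by $C$, and uniform $j$ and $v$. Put $e=(i,j,v)$. Nature writes its bits according to $\sigma$ and names $C$. It sets the flag only at position $i$, and does so exactly when $u_i^j\ne v$. Since $\sigma$ fixes $u_O$, each such strategy has $D=0$.

Let $Q$ be the law of the play when nature uses $\sigma$ and $C$ but never sets the flag. This law does not depend on $e$, and the two plays coincide until a flag is set. Therefore
\[
\E g_e=Q(u_i^j\ne v)+Q(u_i^j=v,\ \tilde u_i^j\ne v).
\]
Averaging over $v$ turns $\bar g_e$ into $\frac12Q(\tilde u_i^j\ne u_i^j)$. If the actual bits violate $C$, one of the at most $2q$ stated shares is wrong. Averaging also over $(i,j)$ thus gives at least $Q(C\text{ is violated})/(4q)$.

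Under $Q$, the bits $u_1,\dots,u_N$ are written before $C$ is named. They form a play of the checkable game between $\sigma$ and a randomized strategy determined by $\pi$. By Lemma~\ref{lem:check}(2), the average of $\bar g_e$ over $(\sigma,C,e)$ is at least $\beta_0\err(\pi)$. Some choice attains this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Use the MDP of Section~\ref{sec:mdp} with $\gamma=1-1/(2H)$, so that $\gamma^H\ge\frac12$. Let $\xi=(\mu,z)$, where $\mu$ is a distribution over tests and $z\in[0,1]^O$. The cost is zero at transient states. At an absorbing state it is
\[
c_\xi(\omega)=\frac\delta2\sum_e\mu_e\Bigl(g_e(\omega)-\frac12\Bigr)-\frac12\bigl(z_I(1-u_I)+(1-z_I)u_I\bigr).
\]
This is affine in $\xi$ and lies in $[-1,1]$. Maximizing over $\xi$ gives
\[
F(\lambda_{\pi,\nu})=\frac{\gamma^H}{2}\Bigl(\delta\max_e\bar g_e-D\Bigr).
\]
Take $\beta$ rational, put $\varepsilon_0=\delta\beta_0/16$, and take $n$ large enough that $\eta\le\varepsilon_0/3$. By Lemma~\ref{lem:mdp},
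\[
\Gamma(\pi^\circ)\le\eta,\qquad \Gamma(\pi)\ge4\varepsilon_0\err(\pi)\quad\text{for all }\pi .
\]
An $\varepsilon_0$-optimal policy thus has $\err(\pi)\le(\eta+\varepsilon_0)/(4\varepsilon_0)\le1/3$. This proves statement~2.

For statement~1, delete the first action $u_1=0$. If $x\in\cL$, then $\pi^\circ$ is still available and $\Gamma^\star\le\varepsilon_0$. Otherwise every policy has $\err(\pi)=1$, so $\Gamma^\star\ge4\varepsilon_0$. Membership in $\EXP$ follows from Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:succinct}}

\begin{proof}
Use the instances of statement~1 for an $\EXP$-complete $\cL$. Given a policy circuit and a history, the number of seeds consistent with the agent's actions can be counted in polynomial space. For a vertex $\xi$ of $\Xi$, weight the cost of each complete history by this count. A depth-first traversal that sums over actions and maximizes over nature's moves then computes nature's best response. Enumerating the vertices computes $\Gamma(\pi)$ in polynomial space.

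If $\varepsilon_0$-optimal policies of polynomial size always exist, then $x\in\cL$ exactly when some circuit of that size has $\Gamma(\pi)\le2\varepsilon_0$. Enumerating the circuits places $\cL$ in $\PSPACE$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:static}}

\begin{proof}
By~\cite{cfls97}, every language in $\PSPACE$ reduces to a game in which the agent and fair coins write polynomially many bits, subject to a polynomial list of constant-arity constraints. On yes-instances the agent can satisfy all constraints with probability one. On no-instances every strategy violates a constant expected fraction. We may assume that each constraint is satisfiable, since otherwise the answer is no.

Apply Section~\ref{sec:mdp} without the sample register and with singleton ambiguity sets for the coins. Use mixtures of the costs $g_e-\frac12$ and $\gamma=1-1/(2H)$. The proof of Lemma~\ref{lem:mdp} gives value at most $0$ on yes-instances and at least a positive constant on no-instances. Nature now writes no transcript bits, so the strategies in that proof depend only on the current state.

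For membership, consider games in which a randomized polynomial-time referee interacts privately with one player and afterwards with the other. Their value can be approximated to inverse-polynomial error in polynomial space~\cite{gw}. Let nature send $\xi$ and a stationary kernel, both to polynomially many bits. The referee then simulates the truncated MDP with the agent, and lets nature win with probability affine in the realized discounted cost. By the minimax theorem, the value of this game determines the robust value to the required accuracy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}

\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. For hardness, start from the MDP of Section~\ref{sec:mdp}, which has $4N$ tests, and put
\[
S=\sum_e(\bar g_e)_+-\frac{4N}{\delta}D .
\]
By Lemma~\ref{lem:mdp}, $\pi^\circ$ guarantees $S\le4N\eta$. This is at most $\beta_0/20$ for large $n$, because $N$ is polynomial in $n$. Against any $\pi$, nature can force $S\ge\beta_0\err(\pi)$.

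We have $a_+=(a+|a|)/2$ and
\[
D=\frac12-\frac12\sum_{i\in O}\bigl|\Prb(I=i,u_I=0)-\Prb(I=i,u_I=1)\bigr| .
\]
Hence, for polynomially bounded $K,M$ and explicit rational functions $\phi_l$ with values in $[-1,1]$,
\[
S=K\Bigl(y_0+\sum_{l=1}^M|y_l|\Bigr),\qquad y_l=\E\phi_l(\omega).
\]

\emph{The new MDP.} Fix a rational $\alpha\in(0,\frac14]$. For $l=0,\dots,M$, add a state $o_l$ and two absorbing states $(l,\pm)$, each with one action. The state $\omega$ is no longer absorbing. It moves to $(l,\pm)$ with probability $\alpha(1\pm\phi_l(\omega))/(2M+2)$, and to $o_l$ with probability $(1-\alpha)/(M+1)$. From $o_l$, play moves to $(l,+)$ or $(l,-)$. The probability of $(l,+)$ is $\frac34$ for $l=0$, and is chosen by nature in $[\frac14,\frac34]$ for $l\ge1$.

The absorption distribution $\lambda^\infty$ is given by
\[
\lambda^\infty(l,\pm)=\frac{1\pm t_l}{2M+2},\qquad t_l=(1-\alpha)\theta_l+\alpha y_l,
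\]
where $\theta_0=\frac12$ and $\theta_l\in[-\frac12,\frac12]$ for $l\ge1$. Nature can realize any such $\theta$ without changing $y$.

\emph{The utilities.} In every case $F(\lambda^\infty)=\Lambda(\bar\chi)$, where $\bar\chi=\frac1{M+1}\sum_l\chi(t_l)$ and
\[
\begin{array}{lll}
\text{Example 2:}&\chi(t)=\frac12\bigl[(1+t)^{p'}+(1-t)^{p'}\bigr],&\Lambda(a)=(2M+2)^{-1/p}a^{1/p'},\\[4pt]
\text{Example 3:}&\chi(t)=1+t^2,&\Lambda(a)=a/(4M+4),\\[4pt]
\text{Example 4:}&\chi(t)=\frac12\sum_\pm(1\pm t)\log(1\pm t),&\Lambda(a)=a-\log(2M+2).
\end{array}
\]
Each $\chi$ is even and increasing on $[0,1)$. Its second derivative is bounded on $[-\frac34,\frac34]$, and its derivative is bounded below by a positive constant on $[\frac38,\frac12]$. Each $\Lambda$ has derivative at least inverse-polynomial on the relevant range.

Put $t_*=(1-\alpha)/2$. Nature's best $\theta$ gives $t_0=t_*+\alpha y_0$ and $|t_l|=t_*+\alpha|y_l|$ for $l\ge1$. By Taylor's theorem,
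\[
\max_\theta\bar\chi=U\bigl(S+O(KM\alpha)\bigr),\qquad
U(a)=\chi(t_*)+\frac{\alpha\chi'(t_*)}{K(M+1)}\,a .
\]
Choose an inverse-polynomial $\alpha$ for which the error term is at most $\beta_0/20$ in absolute value. Then $\pi^\circ$ guarantees $F(\lambda^\infty)\le\Lambda(U(\beta_0/10))$. Against a policy with $\err(\pi)\ge\frac13$, nature can force $F(\lambda^\infty)\ge\Lambda(U(\beta_0/4))$. The difference $\Delta$ between these efficiently approximable numbers is at least inverse-polynomial.

\emph{Discounting.} Absorption occurs by time $H+2$, so $\|\lambda_{\pi,\nu}-\lambda^\infty\|_1\le2(H+2)(1-\gamma)$. By the continuity bound in Assumption~\ref{ass:F}, a polynomial value of $1/(1-\gamma)$ makes $|F(\lambda_{\pi,\nu})-F(\lambda^\infty)|\le\Delta/4$ for all $\pi,\nu$. Every policy with $\err(\pi)\ge\frac13$ then has $\Gamma(\pi)\ge\Gamma(\pi^\circ)+\Delta/2$.

Choosing an inverse-polynomial rational $\varepsilon\le\Delta/4$ proves the statement about the first action. Deleting the action $u_1=0$, as in the proof of Theorem~\ref{thm:main}, proves hardness of the gap problem.
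\end{proof}

\end{document}
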